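# The Size of Linear Programs for Minimum Cost Expansion of a Maximum Capacity Path

Claude

*Autonomous unpublished manuscript*

**Abstract:** The cheapest expansion of a network to a prescribed Maximum Capacity Path (MCP) value is given by a path minimizing a max-type (supervision) cost plus a sum-type cost. This paper determines how many inequalities a linear program needs to describe this problem. The program may depend arbitrarily on the network and on the supervision costs, while the sum-type costs appear only in its objective. With $m$ arcs and $r$ distinct supervision costs, the worst-case number is $\Theta(mr)$. In particular, it is $\Theta(n^4)$ for $n$ nodes, although $O(n^2)$ inequalities suffice for shortest paths. The lower bound is unconditional and holds on acyclic networks. If a relative error $\varepsilon\le 1/312$ is accepted and the supervision costs lie within a factor of two of each other, the worst-case number is $\Theta(m\min\{r,1/\varepsilon\})$. An $\Omega(n^4)$ bound follows for exact dynamic programs built from additions and minima. Finally, for arbitrary supervision costs and $0<\varepsilon\le1$, a program with $O(\varepsilon^{-3}m\log^2 m)$ inequalities and relative error $\varepsilon$ is shown to exist.

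**Key words:** Maximum Capacity Path (MCP); network expansion; extended formulation; lower bound; dynamic programming

## 1 Introduction

The capacity of a path is the smallest capacity of its arcs. The Minimum Cost MCP Expansion Problem (MCMCPEP) of Deaconu and Tayyebi [1] asks for the cheapest way to obtain a path of capacity $z$ between two nodes, by enlarging arcs or building new ones. Materials and labor are paid on every arc. Supervision is paid only once, for the slowest arc, because the work proceeds in parallel. The objective is therefore a maximum plus a sum.

The same objective occurs in the quickest path problem [2] and in the robust shortest path problem in which one arc may deviate from its nominal cost [3]. Its classical treatment is to try every value of the maximum and solve a shortest path problem for each [4, 5]. The corresponding linear program, obtained by disjunctive programming [6], has one copy of the flow constraints for each value. Related formulations for robust optimization are studied in Ref. [7], and Ref. [8] observes, for chain-structured labeling problems, that the obvious small relaxation is not exact.

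Ref. [1] proposes a single Dijkstra-type pass, which suggests that the problem is no more complex than a shortest path problem. That pass is not always correct (Section 2.1), but its failure leaves a natural question. Does MCMCPEP have a linear program of about the size of the network, or are all the copies needed?

Let us review the closest lower bounds. Roditty and Zwick [9] gave conditional hardness results for shortest paths under arc insertions. Saha, Vassilevska Williams, Xu, and Ye [10] raised the bound to $n^{4-o(1)}$ time for one source and one sink, assuming the Minimum-Weight 4-Clique hypothesis. These results concern running time and rest on unproved hypotheses. Unconditional bounds on linear programs come from the factorization method of Yannakakis [11], which was applied to NP-hard problems in Ref. [12], to approximation in Ref. [13], and to matching in Ref. [14]. To the best of our knowledge, no bound superlinear in $m$ was known for paths with a max-plus-sum cost.

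In this paper, all the copies are shown to be necessary in the worst case, up to a constant factor. The network used in the proof adapts the 4-clique reduction of Ref. [10], including its decreasing offsets and cyclic shifts. It leads to a pattern matrix of the kind treated by general lifting theorems such as those of Ref. [15]. Since the exact exponent is needed here, this matrix is analyzed directly by a random walk argument, which loses only a constant factor and tolerates approximation. In the other direction, most copies can be merged when a fixed relative error is accepted, however widely the supervision costs are spread.

## 2 Linear Formulations of Minimum Cost MCP Expansion

Fix the target capacity $z$. Let $G=(V,A)$ consist of the existing and potential arcs that can attain this capacity, with $n=|V|$ and $m=|A|$. We assume that $G$ has a path from the source $s$ to the sink $t\ne s$.

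Every arc $w$ has a supervision cost $u(w)\ge0$ and a sum-type cost $b(w)\ge0$. These are the values at $z$ of the non-decreasing cost functions of Ref. [1], so any nonnegative values can occur. For an $st$-path $P$ with incidence vector $\chi^P$, put $u(P)=\max_{w\in P}u(w)$ and $b(P)=\sum_{w\in P}b(w)$. MCMCPEP is to compute

$$\operatorname{opt}(b)=\min\{u(P)+b(P)\mid P\text{ is an }st\text{-path}\}.\tag{1}$$

**Definition 1** Let $\varepsilon\ge0$. An *$\varepsilon$-formulation* of $(G,u)$ is a system of linear equations and inequalities in $x\in\mathbf R^A$, $\tau\in\mathbf R$, and any number of further variables, with two properties:

(F1) For every $st$-path $P$, some solution has $x=\chi^P$ and $\tau=u(P)$.

(F2) For every $b\ge0$, every solution satisfies $\tau+b\cdot x\ge \operatorname{opt}(b)/(1+\varepsilon)$.

Its *size* is the number of inequalities. It is *exact* if $\varepsilon=0$.

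Thus minimizing $\tau+b\cdot x$ gives $\operatorname{opt}(b)$ within a factor $1+\varepsilon$. The coefficients of the system may be arbitrary real numbers depending on $G$, $u$, and $\varepsilon$, but not on $b$.

Let $\mu_1<\dots<\mu_r$ be the distinct values of $u$, called *levels*. The disjunctive formulation is

$$\begin{aligned}
&\lambda\ge0,\qquad \textstyle\sum_j\lambda_j=1,\qquad \tau\ge\sum_j\lambda_j\mu_j,\qquad x=\sum_jf^j,\\
&f^j\ge0\text{ is an }st\text{-flow of value }\lambda_j\text{ on the arcs with }u(w)\le\mu_j .
\end{aligned}\tag{2}$$

The next theorem is standard and is included for comparison.

**Theorem 1** Formula (2) is an exact formulation of size at most $r(m+1)+1$. If the positive values of $u$ lie within a factor $\rho\ge 1$ of each other and $0<\varepsilon\le1$, there is an $\varepsilon$-formulation of size $O(m(1+\varepsilon^{-1}\log\rho))$.

**Proof** For (F1), take $\lambda_j=1$ and $f^j=\chi^P$, where $\mu_j=u(P)$. For (F2), decompose $f^j$ into paths and cycles. Each of these paths has $b(P)\ge\operatorname{opt}(b)-\mu_j$, so $b\cdot f^j\ge\lambda_j(\operatorname{opt}(b)-\mu_j)$. Summing over $j$ gives $\tau+b\cdot x\ge\operatorname{opt}(b)$.

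For the second statement, round every positive $u(w)$ down to an integer power of $1+\varepsilon$ and apply Formula (2). There remain $O(1+\varepsilon^{-1}\log\rho)$ levels, and the optimum decreases by a factor of at most $1+\varepsilon$. Property (F1) is preserved because $\tau$ is only bounded from below. ■

### 2.1 Example

Consider four arcs with the following pairs $(u,b)$:

$$(s,v):(0,2),\qquad (s,a):(3,0),\qquad (a,v):(0,0),\qquad (v,t):(3,0).$$

Algorithm 1 of Ref. [1] keeps one label per node. It fixes the label of $v$ from the arc $(s,v)$, since $2<3$, and returns the cost $5$. However, the path $(s,a,v,t)$ costs $3$, because its two supervision costs are paid only once. In Formula (2), level $0$ admits no $st$-path and level $3$ gives the correct value. Nothing below relies on the algorithms of Ref. [1].

## 3 Lower Bound on the Size of Formulations

We first prove three lemmas. The first is the form of Yannakakis's argument [11, 13] that we need.

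**Lemma 1** Consider a system with $\sigma$ inequalities that satisfies (F1). Let $\mathcal B$ be a set of cost vectors and $\beta$ a number such that $\tau+b\cdot x\ge\beta$ for every solution and every $b\in\mathcal B$. Then there are nonnegative functions $\varphi_h$ on the $st$-paths and $\psi_h$ on $\mathcal B$ such that

$$u(P)+b(P)-\beta=\sum_{h=0}^{\sigma}\varphi_h(P)\psi_h(b).$$

**Proof** The system is feasible. By the affine Farkas lemma, on its solution set the function $\tau+b\cdot x-\beta$ equals a constant $\psi_0(b)\ge0$ plus a combination of the $\sigma$ slacks with coefficients $\psi_h(b)\ge0$. For each $P$, fix a solution given by (F1). Let $\varphi_h(P)$ be its $h$-th slack, and put $\varphi_0(P)=1$. ■

We now construct a network $G_{p,N}$ for integers $1\le p\le N$. Let

$$Y_1=Y_2=\{0,\dots,p-1\},\qquad Y_3=Y_4=\mathbf Z_N,\qquad Y=Y_1\times Y_2\times Y_3\times Y_4 .$$

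The nodes form twelve disjoint layers, which are copies of

$$\{s\},\ Y_1,\ Y_2,\ Y_3,\ Y_3,\ Y_3,\ Y_4,\ Y_4,\ Y_4,\ Y_2,\ Y_1,\ \{t\}.$$

Table 1 lists the eleven families of arcs between consecutive layers. In each row, the indices that occur range over $i\in Y_1$, $j\in Y_2$, $k\in Y_3$, and $l\in Y_4$. The sums $k+i$ and $l+i$ are taken modulo $N$. Since $p\le N$, there are no parallel arcs. The network has at most $10N+2$ nodes and $2p+2p^2+6pN+N^2\le11N^2$ arcs.

Every arc has a *rank* $\theta\in\{0,\dots,p^2-1\}$, and its supervision cost is

$$u=3\left(6p^2+2\theta+4\lfloor\theta/p\rfloor\right).\tag{3}$$

This is increasing in $\theta$ and takes $p^2$ integer values in $[18p^2,36p^2)$.

The sum-type costs depend on a choice $S=(S_1,S_2,S_3,S_4)$ of subsets $S_d\subseteq Y_d$. Let $\alpha_i,\beta_j,\gamma_k,\delta_l\in\{0,1\}$ indicate whether $i\in S_1$, $j\in S_2$, $k\in S_3$, and $l\in S_4$, respectively. The cost $b_S$ of an arc is its offset plus its test cost, and both are nonnegative.

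**Table 1 Arcs of $G_{p,N}$.**

| Family | Arc | Rank | Offset | Test cost |
|---|---|---|---|---|
| 1 | $s\to i$ | $0$ | $0$ | $1-\alpha_i$ |
| 2 | $i\to j$ | $pi+j$ | $3(p^2-pi-j)$ | $\alpha_i\beta_j+1-\beta_j$ |
| 3 | $j\to k$ | $0$ | $0$ | $\beta_j\gamma_k+1-\gamma_k$ |
| 4 | $k\to k+i$ | $pi$ | $3(p-i)$ | $\alpha_i\gamma_k$ |
| 5 | $k+i\to k$ | $pi$ | $3(p-i)$ | $0$ |
| 6 | $k\to l$ | $0$ | $0$ | $\gamma_k\delta_l+1-\delta_l$ |
| 7 | $l\to l+i$ | $pi$ | $3(p-i)$ | $\alpha_i\delta_l$ |
| 8 | $l+i\to l$ | $pi$ | $3(p-i)$ | $0$ |
| 9 | $l\to j$ | $0$ | $0$ | $\beta_j\delta_l$ |
| 10 | $j\to i$ | $pi+j$ | $3(p^2-pi-j)$ | $0$ |
| 11 | $i\to t$ | $0$ | $0$ | $0$ |

For $y=(i,j,k,l)\in Y$, define

$$P_y=(s,\ i,\ j,\ k,\ k+i,\ k,\ l,\ l+i,\ l,\ j,\ i,\ t),\qquad \omega(y,S)=\alpha_i+\beta_j+\gamma_k+\delta_l .$$

Put $\Lambda=24p^2+12p+3$ and $g(\omega)=(\omega-1)(\omega-2)/2$. The values of $g$ at $0,1,2,3,4$ are $1,0,0,1,3$. Its nonnegativity is a clique inequality of the Boolean quadric polytope [16].

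**Lemma 2** For every $S$, we have $\operatorname{opt}(b_S)\ge\Lambda$, and for every $y\in Y$,

$$u(P_y)+b_S(P_y)=\Lambda+g(\omega(y,S)).\tag{4}$$

**Proof** An $st$-path $P$ has one arc from each family. Let $\Theta$ be its largest rank, and let $\theta'$ and $\theta''$ be its ranks in Families 2 and 10. Let $pi_4,pi_5,pi_7,pi_8$ be its ranks in Families 4, 5, 7, and 8. By Eq. (3), $u(P)$ plus the offsets of $P$ equals $\Lambda-3+3\Delta$, where

$$\Delta=(\Theta-\theta')+(\Theta-\theta'')+\sum_{h\in\{4,5,7,8\}}\left(\lfloor\Theta/p\rfloor-i_h\right).$$

All six terms are nonnegative integers. If $\Delta\ge1$, then $P$ costs at least $\Lambda$.

Write $\Theta=pi+j$ with $0\le j<p$. Then $\Delta=0$ means that Families 2 and 10 both use the pair $(i,j)$ and that all four shifts equal $i$. Hence the paths with $\Delta=0$ are exactly the paths $P_y$.

The test costs of $P_y$ contain, once each, the complements of its four indicators and their six pairwise products. With $\omega=\omega(y,S)$, their sum is

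$$4-\omega+\binom{\omega}{2}=3+g(\omega).$$

This proves Eq. (4), and $g(\omega)\ge0$ completes the bound on $\operatorname{opt}(b_S)$. ■

From now on, $S$ is random: every element of every $Y_d$ belongs to $S_d$ independently with probability $1/2$. We write $a^+=\max\{a,0\}$. The next lemma is the main estimate. Its constant does not depend on the sizes of the sets $Y_d$.

**Lemma 3** Let $R\subseteq Y$. Let $N_0$ and $N_1$ be the numbers of tuples $y\in R$ with $\omega(y,S)=0$ and $\omega(y,S)=1$, respectively. Then

$$\mathbf E\,(N_0-2N_1)^+\le K,\qquad\text{where }K=\sum_{h\ge1}h^4\,0.945^h<\infty .$$

**Proof** Fix a coordinate $d\in\{1,2,3,4\}$ and condition on the three sets $S_e$ with $e\ne d$. For $v\in Y_d$, count the tuples of $R$ that have $y_d=v$ and $y_e\notin S_e$ for all $e\ne d$. Order $Y_d$ as $v_1,\dots,v_q$ so that these counts satisfy $a_1\ge\dots\ge a_q$, breaking ties by a fixed rule. Put $a_{q+1}=0$. This order does not depend on $S_d$.

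Let $\xi_h=2$ if $v_h\in S_d$, and $\xi_h=-1$ otherwise. Put $W_0=0$ and $W_h=\xi_1+\dots+\xi_h$. Let $T_d\in\{0,\dots,q\}$ be the first index at which $W_h$ is minimum, and let $H_d=\{v_1,\dots,v_{T_d}\}$. Summation by parts gives

$$\sum_{h>T_d}a_h\xi_h=\sum_{h>T_d}(a_h-a_{h+1})(W_h-W_{T_d})\ge0 .\tag{5}$$

The tuples counted by $a_h$ have $\omega=0$ if $v_h\notin S_d$, and $\omega=1$ otherwise. So, by Formula (5), the number of tuples of $R$ with $\omega=0$ and $y_d\notin H_d$ is at most twice the number with $\omega=1$ and $y_d\in S_d$.

We now sum this bound over $d$. Every tuple with $\omega=1$ is counted for exactly one $d$. The tuples with $\omega=0$ that are not counted lie in $H_1\times H_2\times H_3\times H_4$. Therefore, for every $S$,

$$(N_0-2N_1)^+\le T_1T_2T_3T_4\le\tfrac14\left(T_1^4+T_2^4+T_3^4+T_4^4\right).\tag{6}$$

Under the conditioning used to define $T_d$, the variables $\xi_h$ are independent and uniform on $\{2,-1\}$. Since $T_d=h$ implies $W_h\le0$,

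$$\Pr(T_d=h)\le\mathbf E\,0.8^{W_h}=\left(\frac{0.64+1.25}{2}\right)^h=0.945^h .$$

Thus $\mathbf E\,T_d^4\le K$, and the lemma follows from Formula (6). ■

In the following theorem, $1/0$ is read as $\infty$.

**Theorem 2** There is an absolute constant $c>0$ with the following property. For all integers $m\ge11$ and $1\le r\le m$, and all $0\le\varepsilon\le1/312$, there is a pair $(G,u)$ such that:

(a) $G$ is acyclic, has no parallel arcs, and has at most $m$ arcs and $O(\sqrt m)$ nodes.

(b) $u$ takes at most $r$ values, which are positive integers within a factor of two of each other.

(c) Every $\varepsilon$-formulation of $(G,u)$ has size at least $c\,m\min\{r,1/\varepsilon\}-1$.

**Proof** Take $G=G_{p,N}$, where

$$N=\left\lfloor\sqrt{m/11}\right\rfloor,\qquad p=\left\lfloor\min\left\{N,\ \sqrt r,\ (312\varepsilon)^{-1/2}\right\}\right\rfloor\ge1 .$$

Then (a) and (b) hold, and $|Y|=p^2N^2=\Omega(m\min\{r,1/\varepsilon\})$.

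Consider an $\varepsilon$-formulation of size $\sigma$. We have $\varepsilon\Lambda\le39p^2\varepsilon\le1/8$. By (F2) and Lemma 2, every solution satisfies

$$\tau+b_S\cdot x\ge\Lambda/(1+\varepsilon)\ge\Lambda-1/8\qquad\text{for all }S .$$

Lemma 1 and Eq. (4) now give nonnegative functions $\varphi_h$ and $\psi_h$ with

$$M(y,S):=g(\omega(y,S))+\frac18=\sum_{h=0}^{\sigma}\varphi_h(y)\psi_h(S).\tag{7}$$

We apply the hyperplane separation method [14] to Eq. (7). Let $Z(y,S)$ be $1$ if $\omega(y,S)=0$, be $-2$ if $\omega(y,S)=1$, and be $0$ otherwise. For a fixed $y$, the first two cases have probabilities $1/16$ and $4/16$. Hence

$$\sum_{y\in Y}\mathbf E\,[Z(y,S)M(y,S)]=|Y|\left(\frac1{16}\cdot\frac98-2\cdot\frac4{16}\cdot\frac18\right)=\frac{|Y|}{128}.\tag{8}$$

Every term of Eq. (7) is at most $M(y,S)\le4$. After discarding zero terms and rescaling, we may assume that $0\le\varphi_h\le1$ and $0\le\psi_h\le4$.

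The contribution of the $h$-th term to Eq. (8) is linear in $\varphi_h$. So it is at most the value obtained by replacing $\varphi_h$ with the indicator of a suitable set $R\subseteq Y$. By Lemma 3, that value is

$$\mathbf E\,[\psi_h(S)(N_0-2N_1)]\le4\,\mathbf E\,(N_0-2N_1)^+\le4K .$$

Consequently $4K(\sigma+1)\ge|Y|/128$, which proves (c). ■

Theorems 1 and 2 show that the worst-case size of an exact formulation is $\Theta(mr)$. Without a restriction on $r$, it is $\Theta(m^2)$ in terms of arcs and $\Theta(n^4)$ in terms of nodes. For supervision costs within a factor of two and $\varepsilon\le1/312$, the worst-case size of an $\varepsilon$-formulation is $\Theta(m\min\{r,1/\varepsilon\})$.

Formula (1) is also the robust shortest path objective of Ref. [3] with one deviating arc, where $b$ is the nominal cost and $u$ is the deviation. So the same bounds hold for that problem when the nominal costs appear only in the objective.

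### 3.1 Dynamic-programming case

A *min-plus program* for $(G,u)$ is a fixed sequence of operations. Each operation takes the sum or the minimum of two values, which may be inputs $b(w)$, real constants, or earlier results. The sequence and the constants may depend arbitrarily on $G$ and $u$. This model contains the Bellman–Ford and Floyd–Warshall recursions, with any preprocessing of the supervision costs. It does not contain algorithms that branch on the values of $b$.

**Corollary 1** On $G_{N,N}$, which has $n=10N+2$ nodes, every min-plus program computing $\operatorname{opt}(b)$ for all $b\ge0$ has $\Omega(n^4)$ operations.

**Proof** We use the known passage from dynamic programs to linear programs [17]. Suppose that there are $q$ operations, and introduce a variable for each. Write every addition as an equation. Replace every minimum by two inequalities bounding its variable from above by the two arguments. Add the constraints $b\ge0$, treating $b$ as a variable.

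This is a feasible system with at most $2q+m$ inequalities. Both operations are monotone, so for fixed $b$ the largest value of the output variable $\zeta$ is $\operatorname{opt}(b)$.

Let $Q$ be the set of pairs $(x,\tau)$ such that the maximum of $\zeta-b\cdot x$ over this system is at most $\tau$. Equivalently, $\tau+b\cdot x\ge\operatorname{opt}(b)$ for all $b\ge0$. Hence $Q$ satisfies (F1) and (F2) with $\varepsilon=0$.

By duality, $(x,\tau)\in Q$ if and only if some dual solution has value at most $\tau$. This condition is a linear system in $x$, $\tau$, and the dual multipliers, with at most $2q+m+1$ inequalities. The proof of Theorem 2 with $p=N$ gives $2q+m+2\ge N^4/(512K)$. Since $m\le11N^2$, the result follows. ■

On acyclic networks the bound is attained, by running the shortest path recursion once for each level.

## 4 Approximate Formulations Under Arbitrary Supervision Costs

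The rounding in Theorem 1 does not help when the supervision costs are widely spread, since $m$ levels may remain. We show that the dependence on $\rho$ can be removed. For a given $b$, only a short window of levels has to be distinguished. The formulation does not know this window, so it merges the levels in several different ways, following the idea of testing equality by hashing.

Let $m\ge2$, $1/m\le\varepsilon\le1$, and $\eta=\varepsilon/8$. Round every positive $u(w)$ down to an integer power of $1+\eta$. Denote the result by $\bar u$ and its levels by $\mu_1<\dots<\mu_r$. Put

$$L=1+\left\lceil\log_{1+\eta}(m/\eta^2)\right\rceil,\qquad B=\lceil6/\eta\rceil,\qquad H=\left\lceil2\eta^{-1}\log_2m\right\rceil .$$

**Lemma 4** There are maps $\pi_1,\dots,\pi_H:\{1,\dots,r\}\to\{1,\dots,B\}$ such that any two distinct indices have the same image under at most $\eta H$ of them.

**Proof** Choose all images independently and uniformly, and let $k=\lceil\eta H\rceil$. A fixed pair has the same image under at least $k$ maps with probability at most

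$$\binom HkB^{-k}\le\left(\frac{\mathrm e}{\eta B}\right)^k\le2^{-k}\le m^{-2}.$$

There are fewer than $m^2$ pairs. ■

Let $\Pi_h$ be the partition of $\{1,\dots,r\}$ according to the pair $(j\bmod L,\ \pi_h(j))$. For a set $C$ of indices, write $\lambda(C)=\sum_{j\in C}\lambda_j$. Consider the following system, with one flow $f^{h,C}$ for every $h$ and every class $C\in\Pi_h$:

$$\begin{aligned}
&\lambda\ge0,\qquad\textstyle\sum_j\lambda_j=1,\qquad\tau\ge\sum_j\lambda_j\mu_j,\\
&x=\textstyle\sum_{C\in\Pi_h}f^{h,C}\quad\text{for every }h,\\
&f^{h,C}\text{ is an }st\text{-flow of value }\lambda(C),\\
&0\le f^{h,C}(w)\le\lambda(\{j\in C\mid\mu_j\ge\bar u(w)\})\quad\text{for every }w\in A .
\end{aligned}\tag{9}$$

**Theorem 3** For every $(G,u)$ with $m\ge2$ and every $0<\varepsilon\le1$, there is an $\varepsilon$-formulation of size $O(\varepsilon^{-3}m\log^2m)$.

**Proof** If $\varepsilon<1/m$, the exact formulation of Theorem 1 is small enough. Otherwise, we use Formula (9), whose size is $O(mHLB)=O(\varepsilon^{-3}m\log^2m)$.

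For (F1), let $\mu_j=\bar u(P)$ and set $\lambda_j=1$. In each partition, give the flow $\chi^P$ to the class containing $j$ and the zero flow to the others.

For (F2), fix $b\ge0$ and a solution. Let $v$ be the optimum of Formula (1) with $\bar u$ in place of $u$, so that $v\ge\operatorname{opt}(b)/(1+\eta)$. Since $(1+\eta)/(1-3\eta)\le1+\varepsilon$, it suffices to prove

$$\tau+b\cdot x\ge(1-3\eta)v .\tag{10}$$

Both $\tau$ and $b\cdot x$ are nonnegative, so we may assume that $v>0$ and $\tau\le v$.

Call an index $j$ *low* if $\mu_j\le\eta v$, *high* if $\mu_j>mv/\eta$, and *middle* otherwise. Let $J$ be the set of high indices. From $\sum_j\lambda_j\mu_j\le v$ we obtain $\lambda(J)\le\eta/m$.

The middle indices are consecutive and there are at most $L$ of them. Hence they have distinct residues modulo $L$, and no class contains two of them. A low index shares its residue with at most one middle index. By Lemma 4, it shares a class with a middle index in at most $\eta H$ partitions. By averaging, we can fix $h$ so that the low indices sharing a class of $\Pi_h$ with a middle index have total $\lambda$-weight at most $\eta$. Call these indices *exceptional*.

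For $C\in\Pi_h$, put $\kappa_C=\mu_i$ if $C$ contains a middle index $i$, and $\kappa_C=\eta v$ otherwise. Every $j\in C$ with $\mu_j>\kappa_C$ is high. So, by the last line of Formula (9), an arc with $\bar u(w)>\kappa_C$ carries at most $\lambda(C\cap J)$ units of $f^{h,C}$.

Decompose $f^{h,C}$ into paths and cycles. The paths using such an arc carry at most $m\lambda(C\cap J)$ units in total. Every other path has $b(P)\ge(v-\kappa_C)^+$. Therefore

$$b\cdot f^{h,C}\ge\lambda(C)(v-\kappa_C)^+-mv\,\lambda(C\cap J).$$

Let $C(j)$ be the class of $j$ in $\Pi_h$. Summing over the classes gives

$$\tau+b\cdot x\ge\sum_j\lambda_j\left[\mu_j+(v-\kappa_{C(j)})^+\right]-\eta v .$$

The bracket is at least $v$ for middle and high indices. It is at least $(1-\eta)v$ for low indices that are not exceptional, and it is nonnegative for exceptional ones. So the right side is at least $(1-\eta)^2v-\eta v\ge(1-3\eta)v$. This proves Formula (10). ■

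## 5 Conclusion

This paper measures the effect of the supervision cost on linear programs for minimum cost MCP expansion, when the sum-type costs appear only in the objective. In the worst case, $r$ supervision levels multiply the size of an exact program by $\Theta(r)$, so the disjunctive formulation is optimal up to a constant factor. Exact min-plus dynamic programs need $\Omega(n^4)$ operations. For any fixed positive relative error, $O(m\log^2m)$ inequalities suffice. These are bounds for the stated models, and they do not give a lower bound on the running time of general algorithms.

For arbitrary supervision costs, the dependence on the error remains between $\varepsilon^{-1}$ and $\varepsilon^{-3}$. Closing this gap, and studying planar networks and semidefinite formulations, are possible directions for further work.
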